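# One Deviation Is Enough: PAC Model-Free Reinforcement Learning with a Linear Optimal Value Function

Claude

*Autonomous unpublished manuscript*

## Abstract

We study model-free exploration with linear features on arbitrary state and action spaces. Linearity of the optimal action-value function is known to be insufficient for sample-efficient learning. We show that it becomes sufficient once the features also represent the value of leaving the optimal policy for a single step. Under this condition our algorithm is PAC-MDP along one trajectory, without resets or a simulator. With $d$ features, it is $\epsilon$-optimal on all but $\widetilde O\big(d^4/(\epsilon^2(1-\gamma)^4)\big)$ timesteps. The analysis covers linear Bellman completeness, episodic all-policy realizability and linear $Q^*/V^*$ models. It also covers families that lie in none of these classes for any finite set of features. The guarantee concerns samples, not running time.

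## 1 Introduction

A reinforcement learning (RL) agent must decide which of its uncertain actions are worth trying. In a finite Markov decision process (MDP), visit counts can guide this choice. Oh & Iyengar (2018) combined the propagated counters of Choshen et al. (2018) with Delayed Q-learning (Strehl et al., 2006), and proved that the resulting agent makes polynomially many mistakes. Such a bound grows with the number of state-action pairs. In a large environment the agent has to generalize, and we need to know what its function approximator must be able to represent.

The natural answer is the optimal action-value function $Q^*$, but this fails even for linear features (Weisz et al., 2021; Wang et al., 2021). The two standard remedies ask for much more. One requires the Bellman backup of *every* linear function to be linear (Zanette et al., 2020). The other requires the action-value function of *every* policy to be linear (Weisz et al., 2023).

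We show that one step beyond $Q^*$ is enough. Suppose the features represent $Q^*$, and also the value of following a linear greedy policy for one step and acting optimally afterwards. Then exploration has polynomial sample complexity.

The reason is as follows. When an optimistic parameter fails to deliver the value it promised, either the agent has met new features, or a linear prediction has failed on familiar ones. Under our condition, the same prediction made with the true parameter cannot fail. The prediction error is affine in the parameter, so the failure gives a linear equation that the true parameter satisfies and the optimistic one violates. Each of the two outcomes can occur only about $d$ times.

## 2 Preliminaries

### 2.1 Markov decision processes

An MDP $M=(\mathcal S,\mathcal A,P,R,\gamma)$ has measurable state and action spaces, rewards in $[0,1]$ and discount factor $\gamma\in[0,1)$. All maps below are assumed measurable. We write $H=1/(1-\gamma)$, and use $V^*$ and $Q^*$ for the optimal value functions.

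An algorithm $\mathfrak A$ generates one trajectory $s_1,a_1,r_1,s_2,\dots$. Let $\mathbb E_t$ denote expectation given the history up to and including $s_t$. The value of the algorithm at time $t$ is $V^{\mathfrak A_t}=\mathbb E_t\sum_{k\ge0}\gamma^k r_{t+k}$.

The agent knows a bounded feature map $\phi:\mathcal S\times\mathcal A\to\mathbb R^d$, with $\phi(s,\mathcal A)$ compact for each $s$. A function is *linear* if it equals $\phi^\top\theta$ for some $\theta$. The *greedy policy* $\pi_w$ maximizes $\phi(s,a)^\top w$, breaking ties by the lexicographic order of feature vectors. We write $\|x\|_A=\sqrt{x^\top Ax}$, and $\|\cdot\|_F$ is the Frobenius norm.

### 2.2 Sample Complexity

**Definition 1** (Kakade, 2003). Timestep $t$ is an *$\epsilon$-mistake* if $V^{\mathfrak A_t}<V^*(s_t)-\epsilon$. An algorithm has sample complexity $N$ if, from any initial state, with probability at least $1-\delta$ it makes at most $N$ such mistakes on the entire infinite trajectory.

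With features, we call an algorithm PAC-MDP if $N$ is polynomial in $d$, $H$, $1/\epsilon$ and $\ln(1/\delta)$. The notation $\widetilde O$ hides logarithms of these four quantities.

### 2.3 Previous sample complexity results

With $S$ states and $A$ actions, Delayed Q-learning and its directed variant have sample complexity $\widetilde O(SAH^8/\epsilon^4)$. Zhang et al. (2021) obtain $\widetilde O(SAH^{5.5}/\epsilon^2)$ with a model-free method, and $\widetilde O(SAH^3/\epsilon^2)$ for small $\epsilon$. The lower bound is $\Omega(SAH^3/\epsilon^2)$ (Lattimore & Hutter, 2012).

Results with features are mostly episodic. If only $Q^*$ is linear, the number of samples can be exponential in the smaller of the dimension and the horizon (Weisz et al., 2021; Wang et al., 2021). Polynomial bounds are known under each of three stronger conditions.

- **Linear Bellman completeness** (Zanette et al., 2020), which includes linear MDPs (Jin et al., 2020). Under a norm bound, Golowich & Moitra (2024) achieve polynomial time for constantly many actions, and Fan (2026) for all finite action sets.
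- **All-policy realizability** (Weisz et al., 2023). Mhammedi (2024) gives an oracle-efficient method, and Ke et al. (2026) an efficient one for deterministic dynamics.
- **Linear $Q^*$ and $V^*$** (Du et al., 2021). Here polynomial time is impossible unless NP = RP (Kane et al., 2022).

Bellman rank and its extensions (Jiang et al., 2017; Jin et al., 2021; Du et al., 2021) restrict the Bellman errors of all hypotheses. Our condition concerns backups of the true value function only.

### 2.4 One-step deviations

For a policy $\pi$, define
$$\mathcal T^\pi Q^*(s,a)=\mathbb E\big[r+\gamma Q^*(s',\pi(s'))\mid s,a\big].$$
This is the value of taking $a$, following $\pi$ for one step, and then acting optimally.

**Assumption 1.** The function $Q^*$ is linear, and $\mathcal T^{\pi_w}Q^*$ is linear for every $w\in\mathbb R^d$.

We say that it holds *with error $\zeta_0$* if each of these functions is within $\zeta_0$ of a linear function in supremum norm.

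### 2.5 Candidates

We describe the algorithm for a finite list $\mathcal F$ of candidates. Let $\|\phi\|\le1$, $V_{\max}=2H$ and $B\ge V_{\max}$. A candidate $f$ consists of

- a parameter $\theta_f$ with $\|\theta_f\|\le B$,
- a policy $\pi_f:\mathcal S\to\mathcal A$, and
- a map $\psi_f:\mathcal S\to\mathbb R^d$ with $\|\psi_f\|\le1$.

Put $Q_f=\phi^\top\theta_f$ and $V_f(s)=Q_f(s,\pi_f(s))$. For all $f,f'\in\mathcal F$ we require
$$V_f=\psi_f^\top\theta_f,\qquad |Q_f|\le V_{\max},\qquad |\psi_{f'}^\top\theta_f|\le V_{\max}.$$
In the main case, $\theta_f$ ranges over a fine net, $\pi_f$ is greedy for $\theta_f$, and $\psi_f(s)=\phi(s,\pi_f(s))$.

**Assumption 2** (error $\zeta$). There are a candidate $f_*$, with parameter $\theta_*$, and vectors $(w_f)_{f\in\mathcal F}$ of norm at most $B$, with $w_{f_*}=\theta_*$, such that for all $f,s,a$,
$$\Big|\mathbb E\big[r+\gamma\psi_f(s')^\top\theta_*\mid s,a\big]-\phi(s,a)^\top w_f\Big|\le\zeta,\qquad Q_{f_*}(s,a)\le V_{f_*}(s)+\zeta .$$

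## 3 Cross-Checked Q-learning

The algorithm is model-free in that it represents only value functions and policies. It maintains two summaries of its experience.

The first is a set $\mathcal D$ of stored timesteps. With $\phi_i=\phi(s_i,a_i)$, define
$$\Lambda=\lambda I+\sum_{i\in\mathcal D}\phi_i\phi_i^\top,\qquad 
\widehat w_f(\theta)=\Lambda^{-1}\sum_{i\in\mathcal D}\phi_i\big(r_i+\gamma\psi_f(s_{i+1})^\top\theta\big).$$

The second is a nonnegative quadratic function $L$, which records the equations learned so far about $\theta_*$. We write it as $L(\theta)=L(\bar\theta)+\|\theta-\bar\theta\|_G^2$, where $\bar\theta$ is its minimizer.

The *plausible* candidates are
$$\mathcal C=\big\{f\in\mathcal F:\ \|\widehat w_f(\theta_f)-\theta_f\|_\Lambda\le\beta,\ \ L(\theta_f)\le K\big\}.\tag{1}$$
At time $t$ the agent follows the plausible candidate $f_t$ that promises the most at $s_t$. We write $\theta_t=\theta_{f_t}$. The agent then records the prediction error
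$$y_t(\theta)=\phi_t^\top\widehat w_{f_t}(\theta)-r_t-\gamma\psi_{f_t}(s_{t+1})^\top\theta\tag{2}$$
as an affine function of $\theta$. This is the cross-check: the policy of one candidate is tested against all parameters at once.

---

**Algorithm 1: Cross-Checked Q-learning**

**Input:** $\gamma,\phi,\mathcal F,B$, and parameters $K,\epsilon_1,\zeta,\lambda,\beta,\eta,\mu,\tau_0$, whose values are given in the Appendix.

**Initialize:** $\mathcal D=\mathcal D'=\emptyset$ and $L(\theta)=\|\theta\|^2/B^2$. For each $f$, set a trace $e^f=0$, a tolerance $\tau^f=\tau_0$, and an affine map $U^f\equiv0$ from $\mathbb R^d$ to $\mathbb R^{d+1}$.

**For** $t=1,2,\dots$:

1. Choose $f_t\in\arg\max_{f\in\mathcal C}V_f(s_t)$, breaking ties by a fixed order. Take $a_t=\pi_{f_t}(s_t)$ and observe $r_t,s_{t+1}$. If $\mathcal C$ is empty, stop learning and follow any fixed policy forever.
2. Compute $y_t$ from (2), together with
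$$x_t=\|\phi_t\|_{\Lambda^{-1}},\qquad b_t=\beta x_t+\zeta,\qquad q_t=\tfrac1{\sqrt2}\Big(1,\ K^{-1/2}G^{1/2}(\theta_t-\bar\theta)\Big).$$
3. For each $f$, let $\Delta^f_t=V_f(s_t)-Q_f(s_t,a_t)$ and set, in this order,
$$e^f\leftarrow\gamma e^f+\Delta_t^f\,\mathbf 1\{\Delta_t^f\ge\epsilon_1\},\qquad U^f\leftarrow U^f+e^fq_t\,y_t,\qquad \tau^f\leftarrow\tau^f+e^fb_t+\mu(e^f)^2.$$
4. If $x_t\ge\eta$, add $t$ to $\mathcal D'$.
5. *Data update.* If $\sum_{i\in\mathcal D'}x_i^2\ge1$, move all of $\mathcal D'$ into $\mathcal D$.
6. *Constraint update.* Otherwise, if some $f$ has $\|(\nabla U^f)G^{-1/2}\|_F\ge\tau^f$, take the first such $f$ and add $\|U^f(\theta)\|^2/(\tau^f)^2$ to $L(\theta)$.
7. After either update, reset every $U^f$ to $0$ and every $\tau^f$ to $\tau_0$. The traces are not reset.

---

Several ingredients come from earlier work. Optimism over self-consistent parameters is due to Jiang et al. (2017) and Zanette et al. (2020). Weisz et al. (2023) already learn about the parameters from failed consistency checks. They use this to decide which states to skip, and their argument relies on the realizability of all policies. Here the failed check is itself an equation for $\theta_*$, and no states are skipped. We also use delayed updates (Strehl et al., 2006), determinant doubling (Abbasi-Yadkori et al., 2011), eligibility traces (Sutton, 1988), clipping of small errors (Zhang et al., 2021), and test functions for Bellman residuals (Zanette & Wainwright, 2022).

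### 3.1 Update Criteria

The set $\mathcal C$ changes only at updates. A data update occurs once enough unfamiliar features have accumulated, and it at least doubles $\det\Lambda$. A constraint update occurs once the accumulated error $U^f$ varies across the remaining parameters by more than noise can explain. It at least doubles $\det G$.

The two weights in $U^f$ serve different purposes. The vector $q_t$ is needed because the optimistic parameter changes from state to state. The trace $e^f$ is needed because mistakes may be rare, so an average over all timesteps would hide them. Each candidate therefore concentrates its test on the steps that follow what it regards as a mistake. The analysis uses the trace of the true candidate.

### 3.2 Main Theoretical Result

**Theorem 1.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$. There is a list of candidates, determined by $\phi,\gamma,\epsilon,\delta$, with the following property. On every MDP satisfying Assumption 1, with probability at least $1-\delta$, Cross-Checked Q-learning satisfies $V^{\mathfrak A_t}\ge V^*(s_t)-\epsilon$ on all but*
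$$\widetilde O\left(\frac{d^3\,\big(d+\ln(1/\delta)\big)}{\epsilon^2(1-\gamma)^4}\right)$$
*timesteps. The conclusion remains true if Assumption 1 holds with error up to a threshold $\zeta_0=\widetilde\Omega\big(\epsilon(1-\gamma)^2/d^{3/2}\big)$.*

Theorem 1 follows from a statement about general candidates, whose policies need not be greedy or linear.

**Theorem 2.** *Let $\epsilon\in(0,H]$ and $\delta\in(0,1)$, and choose the parameters as in the Appendix. They satisfy*
$$K=O\Big(d\ln\frac{dBH\ln(4|\mathcal F|/\delta)}{\epsilon}\Big),\qquad \zeta=\frac{\epsilon}{96H^2K^{3/2}}.$$
*If Assumption 2 holds with error $\zeta$, the sample complexity of Cross-Checked Q-learning is*
$$O\left(\frac{H^4K^3\big(K+\ln(|\mathcal F|/\delta)\big)}{\epsilon^2}\right).$$

Both theorems are proved in the Appendix. Finite MDPs satisfy Assumption 1 with $d=SA$. By the lower bound in Section 2.3, the exponent of $\epsilon$ is therefore optimal, and that of $H$ is within one of optimal.

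## 4 Examples

We compare our assumptions with the three conditions of Section 2.3.

**Linear Bellman completeness.** Suppose $\mathbb E[r+\gamma\max_{a'}\phi(s',a')^\top u\mid s,a]$ is linear for every $u$. Then the mean reward is linear. Linear functions are closed under pointwise limits, so value iteration shows that $Q^*$ is linear.

For the deviations we differentiate, following Golowich & Moitra (2024). Write $h_C(u)=\max_{x\in C}x^\top u$. Call a uniformly bounded family of compact sets $C(s')$ *regular* if $\gamma\,\mathbb E[h_{C(s')}(u)\mid s,a]$ is linear for every $u$. If $C_w$ is the set of maximizers of $x^\top w$ in $C$, then
$$h_{C_w}(u)=\lim_{\alpha\downarrow0}\frac{h_C(w+\alpha u)-h_C(w)}{\alpha}.$$
By bounded convergence, regularity passes from $C$ to $C_w$. Start from the regular family $\phi(s',\mathcal A)$, and apply this first with $w$ and then with each coordinate vector. It follows that the singletons $\{\phi(s',\pi_w(s'))\}$ are regular. Taking $u$ to be the parameter of $Q^*$ gives Assumption 1.

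**Realizability of all policies, or only of greedy policies.** Consider an episodic MDP with $n$ stages and a separate parameter at each stage. Assume only that every *greedy* policy has a linear action-value function. These are the policies that least-squares policy iteration evaluates (Lagoudakis & Parr, 2003).

Backward induction shows that $Q^*$ is linear. At stage $k$, the function $\mathcal T^{\pi_w}Q^*$ is the action-value function of the greedy policy that uses $w$ at stage $k+1$ and the optimal parameters elsewhere. It is therefore linear.

To obtain a discounted MDP, concatenate the episodes, take $\gamma=1-1/(2n)$, and multiply the reward at stage $k$ by $\gamma^{n-k}$. Stack the features of the stages and add one constant feature per stage. The functions above change only by a scale and a constant at each stage, so Assumption 1 holds. To our knowledge, no polynomial online bound was known under realizability of greedy policies alone.

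**Linear $Q^*$ and $V^*$.** Suppose $Q^*=\phi^\top\theta$ and $V^*=\varphi^\top\vartheta$, with bounded features and parameters. Use the features $(\phi,0)$ and give every candidate the same map $\psi_f=(0,\varphi)$. Take the parameters from a $(\zeta/2)$-net inside the set of bounded pairs $(\theta,\vartheta)$ satisfying $\max_a\phi(\cdot,a)^\top\theta=\varphi^\top\vartheta$, and use greedy policies. Assumption 2 then holds with $w_f=\theta_*$ for all $f$.

**A family outside all three classes.** This example serves only to separate the conditions. Let $\gamma>0$. The unknowns are a unit vector $\vartheta\in\mathbb R^2$ and an arbitrary function $p:\mathbb N\to[0,1]$. Put $c=\mathbb E(1+|u^\top\vartheta|)/2$ for $u$ uniform on the unit circle. Then $c>1/2$, and $c$ does not depend on $\vartheta$.

- From $x\in\mathbb N$, the process moves without reward to the state *hard* with probability $p(x)$, and to *easy* otherwise.
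- The state *easy* pays $\gamma c$ and terminates.
- The state *hard* pays nothing and moves to a uniform point $u$ of the circle.
- At $u$, the action $a\in\{-1,1\}$ pays $(1+a\,u^\top\vartheta)/2$ and terminates.

Actions matter only on the circle. Use the indicators of the four kinds of state, together with $a\,u$, as six features. On $\mathbb N$, both $Q^*$ and all one-step deviations equal $\gamma^2c$, and elsewhere they are plainly linear. So Assumption 1 holds.

No finite-dimensional feature space shared by the family satisfies any of the earlier conditions.

- The policy that always plays $1$ has value $\gamma^2(c-(c-\frac12)p(x))$ on $\mathbb N$, and $p$ is arbitrary.
- A Bellman-complete space contains the rewards for $\vartheta$ and $-\vartheta$, hence their difference $a\,u^\top\vartheta$. Backing this up twice and subtracting the reward each time gives $\gamma^2(2c-1)p(x)$.
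- The functions $V^*(u)=(1+|u^\top\vartheta|)/2$ have kinks at different points, so they span an infinite-dimensional space.

## 5 Conclusion

Linear features support PAC exploration as soon as they represent $Q^*$ and its one-step deviations. Together with the known exponential lower bounds for $Q^*$ alone, this shows that the number of deviation steps needed for polynomial sample complexity is exactly one.

The result has two limitations. First, the algorithm enumerates exponentially many candidates. The hardness result of Kane et al. (2022) indicates that polynomial time is out of reach in the generality of Theorem 2, and we do not know whether it is possible under Assumption 1. Second, we have not shown that the exponents of $d$ and $H$ are optimal.

## A Analysis

We first bound the number of updates, then prove optimism, and finally count mistakes. A quantity indexed by $t$ is *predictable* if it is determined by the history up to $s_t$. We use two standard concentration inequalities.

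**Theorem 3.** *Let $\xi_t$ be determined by the history up to $s_{t+1}$, with $\mathbb E_te^{\nu\xi_t}\le e^{\nu^2\sigma^2/2}$ for all real $\nu$. Each of the following statements holds with probability at least $1-\delta'$, simultaneously for all $T$.*

*(a) (Abbasi-Yadkori et al., 2011, Theorem 1.) For predictable vectors $v_t$ and $A_T=\lambda I+\sum_{t\le T}v_tv_t^\top$,*
$$\Big\|\sum_{t\le T}v_t\xi_t\Big\|_{A_T^{-1}}^2\le\sigma^2\big(\ln\det(A_T/\lambda)+2\ln(1/\delta')\big).$$

*(b) For predictable scalars $c_t$ and a fixed $m>0$,*
$$\sum_{t\le T}c_t\xi_t\le m\sum_{t\le T}c_t^2+\frac{\sigma^2\ln(1/\delta')}{2m}.$$

Part (b) is Ville's inequality for the supermartingale $\exp\big(\sum_t(\nu c_t\xi_t-\nu^2\sigma^2c_t^2/2)\big)$ with $\nu=2m/\sigma^2$.

**Parameters.** For a positive integer $K$, put
$$\epsilon_1=\frac{\epsilon}{4H},\qquad \zeta=\frac{\epsilon_1}{24HK^{3/2}},\qquad \iota=K+2\ln\frac{4|\mathcal F|}{\delta},\qquad X=\frac{4B^2\iota}{\zeta^2}.$$
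Let $K$ be the least positive integer with $K\ge1+4d\log_2(1+X)$. Since $X$ is polynomial in $K$, this integer exists and has the order stated in Theorem 2. Since $X\ge15$, we have $K\ge16d+1$. Set
$$\lambda=\frac{V_{\max}^2}{B^2},\quad \beta=4V_{\max}\sqrt\iota,\quad \eta=\frac{3\zeta\sqrt K}{\beta},\quad \mu=\frac1{32HK},\quad \tau_0=\frac{\beta^2}{4\mu}=512H^3K\iota .$$
Note that $\eta\le1$.

An *epoch* is a maximal interval of timesteps in which no update occurs, except possibly at its last step. A timestep without an update is *ordinary*. We write $e_t^f$ for the trace after line 3, and $z_t=\nabla y_t$.

**Lemma 1.** *Every run has at most $K-1$ updates, and hence at most $K$ epochs. At all times, $\zeta\sqrt{|\mathcal D|}\le\beta/2$ and $\ln\det(\Lambda/\lambda)\le K$. Moreover,*
$$\sum_{t\text{ ordinary},\ x_t\ge\eta}x_t^2\le K.\tag{3}$$

*Proof.* If $u>2\log_2(1+X)$, then $u\ge4$ and $u\le2^{u/2}$, so
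$$1+uX\le u(1+X)<2^u.\tag{4}$$
Consequently, $2^k\le(1+kX/d)^d$ implies $k\le2d\log_2(1+X)\le(K-1)/2$. We also use that
$$1+\operatorname{tr}A\le\det(I+A)\le(1+\operatorname{tr}A/d)^d$$
for positive semidefinite $d\times d$ matrices $A$.

A data update multiplies $\det\Lambda$ by at least $1+\sum_{i\in\mathcal D'}x_i^2\ge2$. It stores at most $1+\eta^{-2}\le2\eta^{-2}$ timesteps. Since $2/(\lambda\eta^2)\le X$, after $k$ data updates we have
$$2^k\le\det(\Lambda/\lambda)\le(1+kX/d)^d .$$
Hence $k\le(K-1)/2$, and (4) with $u=K/d$ gives the determinant bound. Also $|\mathcal D|\le2K/\eta^2$, so $\zeta\sqrt{|\mathcal D|}\le\sqrt2\beta/3\le\beta/2$. The data updates divide time into at most $K$ intervals. In each, the terms of (3) sum to less than one, which proves (3).

A constraint update adds $Z^\top Z/\tau^2$ to $G$, where $Z=\nabla U^f$ and $\tau=\tau^f$. This multiplies $\det G$ by at least $1+\|ZG^{-1/2}\|_F^2/\tau^2\ge2$. By (2) and Cauchy–Schwarz,
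$$\|z_t\|\le1+\sum_{i\in\mathcal D}|\phi_i^\top\Lambda^{-1}\phi_t|\le1+\sqrt{|\mathcal D|}\,x_t\le b_t/\zeta .$$
Since $\|\theta_t-\bar\theta\|_G^2\le L(\theta_t)\le K$, we have $\|q_t\|\le1$. Summing over the current epoch gives $\|Z\|_F\le\sum_te_t^f\|z_t\|\le\tau/\zeta$. Thus each constraint update increases $\operatorname{tr}G$ by at most $\zeta^{-2}$. After $k$ of them,
$$2^k\le\det(B^2G)\le(1+kX/d)^d,$$
and again $k\le(K-1)/2$. ∎

For each candidate $f$, define the noise
$$\xi_t^f=r_t+\gamma\psi_f(s_{t+1})^\top\theta_*-\mathbb E_t\big[r_t+\gamma\psi_f(s_{t+1})^\top\theta_*\big].$$
We abbreviate $\xi_t=\xi_t^{f_t}$, $\xi_t^*=\xi_t^{f_*}$ and $e_t=e_t^{f_*}$.

**Definition 2.** Event **A1** is that the following three statements hold for as long as the algorithm is learning.

(i) For every $f$, $\ \|\widehat w_f(\theta_*)-w_f\|_\Lambda\le\beta$.

(ii) For every $f$ and every finite initial segment $I$ of an epoch,
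$$\Big\|\sum_{t\in I}e_t^fq_t\xi_t\Big\|\le\mu\sum_{t\in I}(e_t^f)^2+\tau_0.$$

(iii) For every $T$, $\ \sum_{t\le T}e_t(\xi_t^*-\xi_t)\le\mu\sum_{t\le T}e_t^2+\tau_0$.

**Lemma 2.** *Event **A1** has probability at least $1-3\delta/4$.*

*Proof.* The quantities $f_t,\phi_t,x_t,q_t,e_t^f$ and the index of the current epoch are predictable. Each target $r_t+\gamma\psi_f(s_{t+1})^\top\theta_*$ lies in $[-V_{\max},V_{\max}]$. By Hoeffding's lemma, Theorem 3 applies to $\xi_t^f$ and $\xi_t$ with $\sigma=V_{\max}$, and to $\xi_t^*-\xi_t$ with $\sigma=2V_{\max}$.

(i) By Assumption 2, there are numbers $|\alpha_i|\le\zeta$ with
$$\Lambda\big(\widehat w_f(\theta_*)-w_f\big)=\sum_{i\in\mathcal D}\phi_i\xi_i^f+\sum_{i\in\mathcal D}\phi_i\alpha_i-\lambda w_f .$$
We bound the three terms in the $\Lambda^{-1}$ norm. The set $\mathcal D$ always consists of all steps with $x_t\ge\eta$ up to some time. Apply Theorem 3(a) to $v_t=\phi_t\mathbf 1\{x_t\ge\eta\}$ with $\delta'=\delta/(4|\mathcal F|)$. By Lemma 1, the first term is at most $V_{\max}\sqrt\iota$. The second is at most $\zeta\sqrt{|\mathcal D|}\le\beta/2$. The third is at most $\sqrt\lambda B=V_{\max}$. Their sum is at most $\beta$, and a union bound over $f$ costs $\delta/4$.

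(ii) Take a $\frac12$-net of the unit sphere in $\mathbb R^{d+1}$ with at most $5^{d+1}$ points. For each net point $u$, candidate $f$ and index $j\le K$, apply Theorem 3(b) with
$$c_t=e_t^f\,u^\top q_t\,\mathbf 1\{t\text{ is in epoch }j\},\qquad m=\mu/2,\qquad \delta'=e^{-\iota}.$$
The norm of a vector is at most twice its largest inner product with a net point, and $2V_{\max}^2\iota/\mu\le\tau_0$. This gives (ii). Since $K5^{d+1}\le e^K$, the failure probability is at most $|\mathcal F|e^{K-\iota}\le\delta/4$.

(iii) Apply Theorem 3(b) with $c_t=e_t$, $m=\mu$ and $\delta'=e^{-\iota}\le\delta/4$. ∎

The next lemma shows that the cross-checks never eliminate the truth. This is where the linearity of deviations is needed.

**Lemma 3.** *On **A1**, at every timestep $f_*\in\mathcal C$ and*
$$|y_t(\theta_*)+\xi_t|\le b_t.\tag{5}$$

*Proof.* By (2),
$$y_t(\theta_*)+\xi_t=\phi_t^\top\big(\widehat w_{f_t}(\theta_*)-w_{f_t}\big)+\Big(\phi_t^\top w_{f_t}-\mathbb E_t\big[r_t+\gamma\psi_{f_t}(s_{t+1})^\top\theta_*\big]\Big).$$
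In absolute value, the first term is at most $\beta x_t$ by (i), and the second is at most $\zeta$ by Assumption 2. This proves (5).

Combining (5), (ii) and $\|q_t\|\le1$ gives $\|U^f(\theta_*)\|\le\tau^f$ for every $f$ at all times. Each constraint update therefore adds at most one to $L(\theta_*)$, whose initial value is at most one. By Lemma 1, $L(\theta_*)\le K$. The other condition in (1) is (i) with $f=f_*$. In particular, $\mathcal C$ is never empty. ∎

Write $\Delta_t=V_{f_*}(s_t)-Q_{f_*}(s_t,a_t)$ and $\omega_t=\Delta_t\mathbf 1\{\Delta_t\ge\epsilon_1\}$. Then $e_t=\gamma e_{t-1}+\omega_t$ with $e_0=0$, and
$$\omega_t-\zeta\le\Delta_t\le\omega_t+\epsilon_1,\qquad 0\le\omega_t\le4H.\tag{6}$$
We now show that large gaps force updates, so their weighted sum is bounded.

**Lemma 4.** *On **A1**, $\ \sum_{t\ge1}e_t\omega_t\le\Gamma_0:=4096\,H^3K^3\iota$.*

*Proof.* Fix $T$. With all sums restricted to $t\le T$, put
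$$\Gamma=\sum e_t\omega_t,\qquad E_1=\sum e_t,\qquad E_2=\sum e_t^2,\qquad Y=\mu E_2+K\tau_0 .$$
Let $o_t=V_{f_t}(s_t)-V_{f_*}(s_t)$. By Lemma 3, $0\le o_t\le2V_{\max}$. Define
$$g_t=o_t+\Delta_t-\gamma o_{t+1}=\phi_t^\top(\theta_t-\theta_*)-\gamma o_{t+1}.$$
We bound $\sum e_tg_t$ from both sides.

*Step 1: a lower bound.* Summation by parts gives
$$\sum e_tg_t=\sum e_t\Delta_t+\sum\omega_to_t-\gamma e_To_{T+1}.$$
The middle sum is nonnegative, and $2V_{\max}e_T\le\mu e_T^2+V_{\max}^2/\mu\le Y$. By (6),
$$\sum e_tg_t\ge\Gamma-\zeta E_1-Y.\tag{7}$$

*Step 2: a single ordinary timestep.* If $t$ is ordinary, then $f_t$ is still plausible at time $t+1$, so $V_{f_{t+1}}(s_{t+1})\ge V_{f_t}(s_{t+1})$. Therefore
$$g_t\le\big[\phi_t^\top\theta_t-r_t-\gamma V_{f_t}(s_{t+1})\big]-\big[\phi_t^\top\theta_*-r_t-\gamma V_{f_*}(s_{t+1})\big].$$
By (1) and (2), the first bracket is at most $y_t(\theta_t)+\beta x_t$. By Assumption 2, the second is at least $-\zeta-\xi_t^*$. Since $y_t(\theta_t)=y_t(\theta_*)+z_t^\top(\theta_t-\theta_*)$, inequality (5) yields
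$$g_t\le z_t^\top(\theta_t-\theta_*)+2b_t+(\xi_t^*-\xi_t).\tag{8}$$

*Step 3: a single epoch.* Let $I$ be the set of ordinary timesteps $t\le T$ of one epoch, and suppose it is nonempty. It is an initial segment of the epoch, and $G,\bar\theta$ are constant on it. No constraint update occurred at its last step. Hence $Z=\sum_{t\in I}e_tq_tz_t^\top$ satisfies
$$\|ZG^{-1/2}\|_F<\tau_I:=\tau_0+\sum_{t\in I}(e_tb_t+\mu e_t^2).$$

Put $p_*=K^{-1/2}G^{1/2}(\theta_*-\bar\theta)$, and let $J$ be the $d\times(d+1)$ matrix $[-p_*\ \ I_d]$. Lemma 3 gives $\|p_*\|\le1$, so $\|J\|_F\le\sqrt{d+1}$. The definition of $q_t$ gives
$$\theta_t-\theta_*=\sqrt{2K}\,G^{-1/2}Jq_t .$$
Since $2(d+1)\le K$, it follows that
$$\sum_{t\in I}e_tz_t^\top(\theta_t-\theta_*)=\sqrt{2K}\operatorname{tr}(JZG^{-1/2})\le\sqrt{2K(d+1)}\,\tau_I\le K\tau_I.\tag{9}$$

*Step 4: an upper bound.* Let $\mathcal O$ be the set of all ordinary $t\le T$. If $x_t<\eta$, then $b_t\le4\zeta\sqrt K$. Otherwise we use $\beta e_tx_t\le\mu e_t^2+\tau_0x_t^2$ and (3). Together these give
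$$\sum_{t\in\mathcal O}e_tb_t\le Y+4\zeta\sqrt K\,E_1 .$$
There are at most $K$ epochs, so $\sum_I\tau_I\le Y+\sum_{t\in\mathcal O}e_tb_t$. From (8) and (9),
$$\sum_{t\in\mathcal O}e_t\big(g_t-\xi_t^*+\xi_t\big)\le KY+(K+2)\big(Y+4\zeta\sqrt K\,E_1\big).$$

At each of the fewer than $K$ update steps, $g_t-\xi_t^*+\xi_t\le6V_{\max}$ and $6V_{\max}e_t\le\mu e_t^2+\tau_0$. These steps contribute at most $Y$ in total. By (iii), the noise sum $\sum e_t(\xi_t^*-\xi_t)$ is also at most $Y$. Combining these bounds with (7), and using $K\ge17$, we obtain
$$\Gamma\le(2K+5)Y+\big(4(K+2)\sqrt K+1\big)\zeta E_1\le4K\mu E_2+4K^2\tau_0+6K^{3/2}\zeta E_1.\tag{10}$$

*Step 5: closing the inequality.* We have
$$e_t^2-\gamma^2e_{t-1}^2=\omega_t(e_t+\gamma e_{t-1})\le2\omega_te_t .$$
Summing gives $(1-\gamma^2)E_2\le2\Gamma$, so $E_2\le2H\Gamma$. Whenever $\omega_t\ne0$, we have $e_t\ge\omega_t\ge\epsilon_1$. Hence $E_1\le H\sum\omega_t\le H\Gamma/\epsilon_1$.

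By the choice of $\mu$ and $\zeta$, the first and last terms on the right of (10) are each at most $\Gamma/4$. Thus $\Gamma\le8K^2\tau_0=\Gamma_0$. Let $T\to\infty$. ∎

It remains to pass from realized gaps to the conditional expectations in Definition 1.

*Proof (of Theorem 2).* By Assumption 2, under any policy, the mean of $V_{f_*}(s_t)-r_t-\gamma V_{f_*}(s_{t+1})$ given the history and $a_t$ is within $\zeta$ of $\Delta_t$. Telescoping gives
$$\Big|V_{f_*}(s_t)-\mathbb E_t\sum_{k\ge0}\gamma^kr_{t+k}-\mathbb E_t\sum_{k\ge0}\gamma^k\Delta_{t+k}\Big|\le H\zeta .$$
Since $\Delta_t\ge-\zeta$, taking the supremum over policies shows that $V^*\le V_{f_*}+2H\zeta$. Applying the same display to the algorithm and using (6),
$$V^*(s_t)-V^{\mathfrak A_t}\le3H\zeta+H\epsilon_1+\mathbb E_t\sum_{k\ge0}\gamma^k\omega_{t+k}.$$

Let $N=\lceil H\ln(16H^2/\epsilon)\rceil$ and $D_t=\sum_{k<N}\gamma^k\omega_{t+k}$, so that $0\le D_t\le4H^2$. Each of $3H\zeta$, $H\epsilon_1$ and the omitted tail is at most $\epsilon/4$. Every $\epsilon$-mistake therefore belongs to the predictable set
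$$\mathcal B=\{t:\ \mathbb E_tD_t>\epsilon/4\}.$$
On **A1**, expanding the squares and using Lemma 4 gives
$$\sum_{t\ge1}D_t^2\le\frac1{1-\gamma^2}\sum_{i,j\ge1}\gamma^{|i-j|}\omega_i\omega_j\le2H\sum_{j\ge1}e_j\omega_j\le2H\Gamma_0.\tag{11}$$

Put $\chi_t=\mathbf 1\{t\in\mathcal B\}D_t/(4H^2)\in[0,1]$. This variable is determined by time $t+N$. Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\mathbb E_t\exp(\tfrac12\mathbb E_t\chi_t-\chi_t)\le1$. Apply Ville's inequality separately to each residue class of $t$ modulo $N$. With probability at least $1-\delta/4$, for all $T$,
$$\sum_{t\le T}\mathbb E_t\chi_t\le2\sum_{t\le T}\chi_t+2N\ln(4N/\delta).$$

Assume this event and **A1**, which together have probability at least $1-\delta$. Let $n=|\mathcal B\cap[1,T]|$. By (11) and Cauchy–Schwarz,
$$\frac{n\epsilon}4\le2\sqrt{2nH\Gamma_0}+8H^2N\ln\frac{4N}\delta\le\frac{n\epsilon}8+\frac{16H\Gamma_0}\epsilon+8H^2N\ln\frac{4N}\delta .$$
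Hence
$$n\le\frac{128H\Gamma_0}{\epsilon^2}+\frac{64H^2N\ln(4N/\delta)}{\epsilon}.$$
The definition of $K$ gives $\ln H\le\ln(16H^2/\epsilon)\le K-1$. Thus $N\le HK$ and $\ln(4N/\delta)\le2\iota$. Since $\epsilon\le H$, both terms are $O(H^4K^3\iota/\epsilon^2)$. The bound does not depend on $T$, and the theorem follows. ∎

*Proof (of Theorem 1).* We may assume that the features span $\mathbb R^d$. By John's theorem, there is a linear change of coordinates after which their closed symmetric convex hull lies in the unit ball and contains the ball of radius $d^{-1/2}$. We keep the greedy policies defined in the original coordinates. Now $\|\phi\|\le1$, and the set
$$\Theta=\Big\{\theta:\ \sup_{s,a}|\phi(s,a)^\top\theta|\le V_{\max}\Big\}$$
lies in the ball of radius $B=\sqrt d\,V_{\max}$.

Take the parameters $\theta_f$ from a maximal $\rho$-separated subset of $\Theta$, so that $|\mathcal F|\le(1+2B/\rho)^d$. Let $\pi_f$ be greedy for $\theta_f$, and put $\psi_f(s)=\phi(s,\pi_f(s))$. These candidates meet the requirements of Section 2.5. Choose
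$$\rho=\big(2dH^2\ln(4/\delta)/\epsilon\big)^{-C}.$$
The bound on $K$ depends on $\rho$ only through $\ln\ln(1/\rho)$, and $1/\zeta=96H^2K^{3/2}/\epsilon$. A large enough absolute constant $C$ therefore ensures $\rho\le\zeta/4$. With this choice, both $K$ and $\ln|\mathcal F|$ are $\widetilde O(d)$.

Suppose Assumption 1 holds with error $\zeta_0=\zeta/4$. The functions in that assumption take values in $[0,H]$, so their linear approximations have parameters in $\Theta$. Some candidate $f_*$ therefore satisfies $|Q_{f_*}-Q^*|\le\zeta_0+\rho\le\zeta/2$. We verify Assumption 2.

- For $f\ne f_*$, let $w_f$ be the parameter approximating $\mathcal T^{\pi_f}Q^*$. The backup in Assumption 2 is within $\zeta/2$ of $\mathcal T^{\pi_f}Q^*$, hence within $\zeta$ of $\phi^\top w_f$.
- For $f=f_*$, the backup is $\mathbb E[r+\gamma\max_{a'}Q_{f_*}(s',a')\mid s,a]$. It is within $\zeta/2$ of $Q^*$, hence within $\zeta$ of $\phi^\top\theta_*$.
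- Since $\pi_{f_*}$ is greedy, $Q_{f_*}(s,a)\le V_{f_*}(s)$.

Theorem 2 now gives the sample complexity $\widetilde O\big(H^4d^3(d+\ln(1/\delta))/\epsilon^2\big)$, with $\zeta_0=\widetilde\Omega\big(\epsilon/(H^2d^{3/2})\big)$. ∎
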